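# Recurrence and Transience of M-Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual bounds for a structural causal model are computed over the exogenous distributions that reproduce the empirical conditional probabilities. When at least one exists, the data are called *M-compatible*. We ask whether data drawn from the model itself must become compatible if we keep sampling. The answer is governed by the number $\delta$ of equality constraints that the structural equations put on the conditional probabilities. Almost surely, all large samples are compatible if $\delta=0$, and all large samples are incompatible if $\delta\ge2$. If $\delta=1$, the answer depends on the arithmetic of the true distribution, and we give a series that decides it. The classification covers all positive parameters of quasi-Markovian models and almost all parameters of semi-Markovian ones. For Markovian models the series becomes a condition on continued fractions. Our main tool is a recurrence test for multinomial counts on an algebraic hypersurface. We also show that, even with $\delta=0$, a Boolean node with $k$ parent configurations can need $k^{(1+o(1))k}$ observations.

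## 1. Introduction

Data rarely determine the probability of a counterfactual (Pearl, 2009). One therefore reports bounds, obtained by ranging over all the models that agree with the data (Balke and Pearl, 1997; Zhang et al., 2022).

Zaffalon et al. (2023) stress that this presupposes that some model agrees with the data. They call the condition *M-compatibility*, and they show that a dataset can be incompatible with the equations that produced it. In their benchmark (Section 6.1) they deal with this by enlarging the sample until it is compatible. The remedy looks safe, since the limiting distribution is compatible by construction.

We ask whether this procedure terminates. Often it does not, and we determine when. The first thing to look at is an integer $\delta$, the *defect* of the model, which can be computed from the rank of a Jacobian. With defect zero, incompatibility is a small-sample effect. With defect two or more, compatibility is the small-sample effect: from some point on, the data contradict the true equations forever. This happens for the reduced model in Example 7 of Zaffalon et al., and for the graph in their Figure 1 even with canonical equations.

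Defect one is the delicate case, and it includes the model $Y=X\oplus U$. There, compatibility recurs if $P(X=1)$ or $P(U=1)$ is rational. It also recurs for a dense null set of irrational values, which we identify exactly, and for no others. We derive this from a general test for the counts of a multinomial sample to satisfy a polynomial equation infinitely often.

Earlier work on compatibility asks which fixed distributions a model can produce (Verma and Pearl, 1990; Evans, 2018; Fraser, 2019). Li et al. (2022) study the sample size needed to estimate bounds, but not whether the bounds exist. Zaffalon et al. (2023, Appendix C) ask how large a sample must be to admit the true model. Our results show that no size suffices when $\delta\ge1$. We know of no previous study of whether compatibility recurs.

On the probabilistic side, linear equations are covered by the theory that starts with Pólya (1921), and our series resembles Wiener's test (Itô and McKean, 1960). The closest nonlinear results are those of Grebennikov and Kwan (2025), who bound the probability that a random sum lies on a variety by counting lattice points. We use their idea for $\delta\ge2$. For a single irreducible equation, their strongest bound has order $n^{-1+\varepsilon}$, which is not summable. In our setting the order $1/n$ really occurs. We show that it is due to linear subspaces of codimension two, and that the contribution of everything else is summable.

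The paper is organised as follows. Section 2 gives the background, and Section 3 states the question and defines the defect. Section 4 contains the recurrence test and the classification. Section 5 treats Markovian models, and Section 6 concludes. Proofs are in Appendix A, the main counting argument is in Appendix B, and Appendix C answers some likely questions.

## 2. Background

### 2.1. Structural Causal Models

A *partially specified structural causal model* (PSCM) $M$ has finite exogenous variables $\mathbf U$, finite endogenous variables $\mathbf V$, and a structural equation (SE) $f_V$ for each $V\in\mathbf V$. Its graph is assumed acyclic, that is, $M$ is *semi-Markovian*. The exogenous variables are independent, with probability mass functions (PMFs) $\theta=(\theta_U)_{U\in\mathbf U}$. We write $\Theta$ for the set of strictly positive $\theta$.

Let $\Omega$ be the set of joint states of $\mathbf V$ that the SEs can produce, and let $d:=|\Omega|$. Each $\theta\in\Theta$ induces a positive PMF $p_\theta$ on $\Omega$. We view it as a vector in $\mathbb R^d$. Its entries are polynomials in $\theta$.

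Deleting the arcs between endogenous variables splits the graph into *c-components* $(\mathbf U^c,\mathbf V^c)$. The model is *quasi-Markovian* if each $\mathbf U^c$ has at most one element. It is *Markovian* if, in addition, each $\mathbf V^c$ has one element.

Fix a topological order. For $V\in\mathbf V^c$, let $\mathbf W_V$ consist of the predecessors of $V$ that belong to $\mathbf V^c$ or are endogenous parents of a member of $\mathbf V^c$. By Tian (2002), the PMF of $V$ given all its predecessors depends only on $\mathbf W_V$, so that

$$p_\theta(\mathbf v)=\prod_{V\in\mathbf V}P(v|\mathbf w_V).\tag{1}$$

Moreover, for $V\in\mathbf V^c$ and $\mathbf v\in\Omega$,

$$\prod_{V'\in\mathbf V^c,\,V'\le V}P(v'|\mathbf w_{V'})=\sum_{\mathbf u^c}\ \prod_{U\in\mathbf U^c}\theta_U(u)\prod_{V'\in\mathbf V^c,\,V'\le V}\mathbf 1[f_{V'}(\mathrm{pa}_{V'})=v'].\tag{2}$$

### 2.2. M-Compatibility

Let $I$ be the set of pairs $(v,\mathbf w_V)$, over all $V$, that occur in a state of $\Omega$. Let $\mathbb A\subseteq\mathbb C^I$ be the affine space of tables $\tau$ with $\sum_v\tau_{v|\mathbf w_V}=1$ for all $V$ and all $\mathbf w_V$ that occur. A vector $x\in\mathbb C^d$ defines the table

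$$\kappa(x)_{v|\mathbf w_V}:=\frac{x(v,\mathbf w_V)}{x(\mathbf w_V)},$$

where $x(\cdot)$ denotes marginal sums.

Following Zaffalon et al. (2023), a dataset with count vector $x$ is *M-compatible* if some exogenous PMFs, zeros allowed, induce the joint PMF obtained by putting $\kappa(x)$ into (1). Counterfactual bounds are the extremes of a query over these PMFs, so they exist only for compatible data. If a denominator of $\kappa(x)$ vanishes, compatibility may be decided by any convention.

## 3. Sampling until Compatibility

### 3.1. The Question

Fix $\theta\in\Theta$ and draw observations independently from $p_\theta$. Let $\mathcal D_n$ consist of the first $n$, and let $S_n\in\mathbb Z^d$ be its count vector. The *sampling loop* starts from a size $n_0$ and adds one observation at a time until $\mathcal D_n$ is compatible.

We call $(M,\theta)$ *recurrent* if, almost surely, $\mathcal D_n$ is compatible for infinitely many $n$. Equivalently, the loop terminates almost surely from every $n_0$. We call $(M,\theta)$ *transient* if, almost surely, $\mathcal D_n$ is compatible for only finitely many $n$. In that case the probability of termination tends to zero as $n_0$ grows.

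**Example 1.** Take Boolean variables with $X=U_X$ and $Y=X\oplus U_Y$. Put $\theta_X:=P(U_X=1)$ and $\theta_Y:=P(U_Y=1)$. The SEs force $P(Y=1|X=0)=P(Y=0|X=1)$. Positive counts $n_{xy}$ are therefore compatible exactly when

$$n_{01}n_{11}=n_{00}n_{10}.$$

If $\theta_X=1/2$, the pair $(n_{00}-n_{11},\,n_{01}-n_{10})$ is a centred planar random walk. It returns to the origin infinitely often, so the model is recurrent. We shall see that it is transient for $\theta_X=\theta_Y=1/\sqrt2$.

### 3.2. The Defect of a Model

Put $\nu(\theta):=\kappa(p_\theta)$. Let $\mathcal T\subseteq\mathbb A$ be the Zariski closure of $\nu(\Theta)$, that is, the set of tables satisfying every polynomial equation implied by the SEs. It is an irreducible variety. Its dimension is the largest rank of the Jacobian of $\nu$, which is the effective dimension of Geiger et al. (1996). The *defect* of $M$ is

$$\delta:=\dim\mathbb A-\dim\mathcal T.$$

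We call $\theta\in\Theta$ *regular* if the Jacobian has its largest rank at $\theta$ and $\nu(\theta)$ is a non-singular point of $\mathcal T$. The other parameters lie in a proper algebraic subset, which has measure zero. For a large class of models there are none.

**Lemma 1.** *In a quasi-Markovian PSCM, every $\theta\in\Theta$ is regular.*

In a Markovian model, each state of the exogenous parent of $V$ gives a *mechanism*, which is a table of zeros and ones. Then $\mathcal T$ is the product, over the nodes, of the affine hulls of their mechanisms.

**Example 2.** In Example 7 of Zaffalon et al. (2023), $Z$ is a Boolean root and $X$ has the mechanisms $\neg Z$, $0$ and $Z$. The mechanisms of $Y$ are $X\vee\neg Z$, $\neg X\vee\neg Z$ and $\neg X\wedge Z$. All eight states occur. We get $\dim\mathbb A=1+2+4$ and $\dim\mathcal T=1+2+2$, so $\delta=2$. In their Example 6, $Y$ keeps all sixteen mechanisms and $\delta=0$.

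**Example 3.** The graph in their Figure 1 is the chain $V_1\to V_2\to V_3\to V_4$ with a confounder of $V_2$ and $V_4$. Take Boolean variables and any SEs that produce all sixteen states. The canonical SEs, which allow all combinations of mechanisms, are one choice. By (2), the sum

$$\sum_{v_2}P(v_2|v_1)\,P(V_4=1|v_1,v_2,v_3)$$

does not depend on $v_1$. This is the constraint of Verma and Pearl (1990). The two values of $v_3$ give independent equations, so $\delta\ge2$.

## 4. A Recurrence Test

We first give a result on multinomial counts (Section 4.1), and then apply it to causal models (Section 4.2). Section 4.3 considers inexact tests.

### 4.1. Counts on a Hypersurface

A linear subspace $L\subseteq\mathbb R^d$ is *rational* if it is spanned by integer vectors. Its *height* $H(L)\ge1$ is the covolume of $L\cap\mathbb Z^d$ in $L$. If $L$ is cut out by two independent integer equations, $H(L)$ is the Euclidean norm of the vector of their $2\times2$ minors, divided by the greatest common divisor of those minors.

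**Theorem 1.** *Let $S_n$ be the count vector of $n$ independent draws from a positive PMF $p$ on $d$ states. Let $F\in\mathbb Z[x_1,\dots,x_d]$ be homogeneous, irreducible over $\mathbb C$ and of degree at least two, with $F(p)=0$ and $\nabla F(p)\ne0$.*

*Let $h(t)$ be the least height of a rational subspace of codimension two on which $F$ vanishes and whose distance from $p$ is at most $t$. Put $h(t)=\infty$ if there is none. If*

$$\sum_{k\ge1}\frac1{h(2^{-k})}=\infty,\tag{3}$$

*then almost surely $F(S_n)=0$ for infinitely many $n$. Otherwise, almost surely this holds for only finitely many $n$. In both cases, with $\gamma:=1/(40(d+2))$,*

$$\sum_{N\le n<2N}\Pr\big(F(S_n)=0\big)=O\left(N^{-\gamma}+\frac1{h(N^{-1/3})}\right).\tag{4}$$

The planar walk of Example 1 is thus the only source of recurrence. If $p$ is very close to a subspace $L$ of codimension two, the counts behave for a long time like a centred planar walk transverse to $L$. During that time they visit $L$ about $1/H(L)$ times, on average, per doubling of the sample. The series adds up these visits. The main work is to show that the rest of the hypersurface is visited finitely often.

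### 4.2. The Classification

Call a rational subspace of codimension two a *flat* of $M$ if it contains positive vectors and all of them satisfy $\kappa(x)\in\mathcal T$. Let $h_\theta(t)$ be the least height of a flat within distance $t$ of $p_\theta$.

**Theorem 2.** *Let $M$ be a semi-Markovian PSCM with defect $\delta$, and let $\theta\in\Theta$.*

1. *If $\delta=0$ and $\theta$ is regular, the probability that $\mathcal D_n$ is incompatible decays exponentially. Almost surely, $\mathcal D_n$ is compatible for all large $n$.*
2. *If $\delta=1$ and $\theta$ is regular, then $(M,\theta)$ is recurrent if $\sum_k1/h_\theta(2^{-k})=\infty$, and transient otherwise. In both cases the expected number of compatible sizes $n\le N$ is $O(\log N)$.*
3. *If $\delta\ge2$, then $(M,\theta)$ is transient.*

*Whenever $\delta\ge1$, the probability that $\mathcal D_n$ is compatible is $O(n^{-\delta/2-1/4+\varepsilon})$ for every $\varepsilon>0$.*

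By Lemma 1, this decides every positive parameter of every quasi-Markovian model. In particular, the models with $\delta\ge2$ in Examples 2 and 3 are transient.

Synthetic benchmarks usually draw $\theta$ from a density. The three cases then reduce to two.

**Corollary 1.** *Let $M$ be a semi-Markovian PSCM. For Lebesgue-almost every $\theta$, the pair $(M,\theta)$ is recurrent if and only if $\delta=0$. If $\delta\ge1$, there is $\gamma'>0$ such that, for almost every $\theta$, the loop started at $n_0$ terminates with probability $O(n_0^{-\gamma'})$.*

Pólya's theorem would suggest that up to two equations can be tolerated. Here one is already too many. The reason is that a causal model can put all its mass on any state of $\Omega$, so its equations are never linear in the counts.

### 4.3. Testing with a Tolerance

Let $\Delta_n\ge0$ be the maximum log-likelihood of $\mathcal D_n$ under the factorisation (1), minus its maximum under $M$. Compatibility is equivalent to $\Delta_n=0$ (Zaffalon et al., 2023, Corollary 1). Any positive threshold removes transience.

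**Proposition 1.** *For every PSCM, every $\theta\in\Theta$ and every $\varepsilon>0$, almost surely $\Delta_n\le\varepsilon$ for infinitely many $n$, and $\Delta_n\le\log n$ for all large $n$.*

## 5. The Markovian Case

### 5.1. Defect One and Continued Fractions

A Markovian model of defect one imposes a single affine equation on the table of a single node $V$. Using normalisation to absorb the constants, we can write it as

$$\sum_{j=1}^r\sum_v a_j(v)\,P(v|\mathbf w_j)=0.\tag{5}$$

Here $\mathbf w_1,\dots,\mathbf w_r$ are distinct parent configurations. Each $a_j$ is an integer-valued function that is not constant on the values possible under $\mathbf w_j$. We have $r\ge2$, because for $r=1$ substituting each mechanism in (5) would give $a_1=0$.

Call a real number *exceptional* if it is rational, or if the denominators $q_j$ of its continued fraction convergents satisfy

$$\sum_j\frac{\log q_{j+1}}{q_j^2}=\infty.\tag{6}$$

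This resembles Brjuno's series from holomorphic dynamics, which has $q_j$ in place of $q_j^2$. The exceptional irrationals are dense, as one may let the partial quotients grow very fast from any point on. They are all Liouville numbers, so they form a null set and none is algebraic.

**Theorem 3.** *Let $M$ be Markovian with defect one and equation (5), and let $\theta\in\Theta$. Then $(M,\theta)$ is recurrent if $r=2$ and at least one of*

$$\xi_1:=\frac{P(\mathbf w_1)}{P(\mathbf w_2)},\qquad\xi_2:=\sum_va_1(v)P(v|\mathbf w_1)$$

*is exceptional. In every other case it is transient.*

**Example 4.** In Example 1 we have $r=2$, $\xi_1=(1-\theta_X)/\theta_X$ and $\xi_2=\theta_Y$. Rational Möbius maps preserve exceptional numbers, as the proof of Theorem 3 shows. The model is thus recurrent if and only if $\theta_X$ or $\theta_Y$ is exceptional. Every open set of parameters contains both recurrent and transient ones.

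**Example 5.** Let $X$ and $Z$ be Boolean roots, and give $Y$ the mechanisms $0$, $1$, $X$ and $Z$. The only equation says that the two effects on $P(Y=1|x,z)$ are additive, so $r=4$. The model is transient for every $\theta\in\Theta$, rational or not.

### 5.2. Defect Zero and Sample Size

With defect zero compatibility eventually sets in, but it can do so very late. Let $X=U_X$ be uniform on $k$ values, and let $Y$ be a Boolean child of $X$. Let $U_Y$ be uniform on a set $\Gamma\subseteq\{0,1\}^k$ of mechanisms that affinely spans $\mathbb R^k$, so that $\delta=0$. Write $n^*(\Gamma)$ for the least size from which on $\mathcal D_n$ is compatible with probability at least $1/2$.

**Theorem 4.** *As $k\to\infty$, $\max_\Gamma n^*(\Gamma)=k^{(1+o(1))k}$. The lower bound is attained with $k+1$ mechanisms.*

No state is rare in the extremal models, since every exogenous probability is at least $1/(k+1)$. The delay is due to the ill-conditioned matrices of Alon and Vu (1997). Note that $k=2^m$ for a node with $m$ Boolean parents.

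## 6. Conclusions

We have determined when data become compatible with the causal model that generated them. If the SEs impose only inequalities, more data remove the incompatibility, possibly after a very long wait. If they impose an equality, more data almost always make it permanent. The exceptions require a single equality and an arithmetic coincidence.

In practice, the defect should be computed before a failed compatibility test is interpreted. When it is positive, failure is the expected outcome under the true model, and a tolerance is needed.

One case remains open: irregular parameters of models with $\delta\le1$ that are not quasi-Markovian. There the true distribution may lie on the boundary of the model or at a singular point.

## Appendix A. Proofs

We write $p=p_\theta$, $\sigma(x):=\sum_ix_i$ and $\pi(x):=x-\sigma(x)p$. Norms are Euclidean unless marked otherwise. The notation $A\ll B$ means $A=O(B)$, and $A\asymp B$ means $A\ll B\ll A$. Implied constants may depend on $M$, $F$, $p$ and $\varepsilon$, but not on sample sizes or on the subspaces considered.

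**Proof of Lemma 1.** Define $\Phi:(\mathbb C^*)^I\to(\mathbb C^*)^I$ by the left-hand side of (2). It is an automorphism: its inverse divides each coordinate by that of the preceding node in the c-component, if there is one. In a quasi-Markovian model, (2) shows that $\Phi\circ\nu$ is affine. Hence $\nu$ has constant rank, and $\Phi$ maps $\mathcal T\cap(\mathbb C^*)^I$ onto an open subset of an affine space. So $\mathcal T$ is non-singular at every $\nu(\theta)$. ∎

**Lemma 2.** *There is an irreducible algebraic cone $\mathcal X\subseteq\mathbb C^d$ of codimension $\delta$, defined over $\mathbb Q$, with the following properties.*

1. *A positive vector $x$ lies in $\mathcal X$ if and only if $\kappa(x)\in\mathcal T$.*
2. *If $\delta\ge1$, then $\mathcal X$ is not a linear subspace.*
3. *Every positive compatible count vector lies in $\mathcal X$.*
4. *If $\theta$ is regular, then $p_\theta$ is a non-singular point of $\mathcal X$, and every count vector $x\in\mathcal X$ with $x/\sigma(x)$ close enough to $p_\theta$ is compatible.*

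*Proof.* For a positive table $\tau\in\mathbb A$ and $\mathbf v\in\Omega$, put $\varphi(\tau)(\mathbf v):=\prod_V\tau_{v|\mathbf w_V}$. By Tian's result, an initial segment of a state of $\Omega$ can be extended by $v$ exactly when $(v,\mathbf w_V)\in I$. So $\varphi(\tau)$ is a positive PMF on $\Omega$, and $\kappa(\varphi(\tau))=\tau$. The differential of $\kappa$ at $\varphi(\tau)$ is therefore onto the tangent space of $\mathbb A$.

At any positive $x$ with $\kappa(x)=\tau$, the differential sends $z$ to the table with entries

$$\big(z(v,\mathbf w_V)-\tau_{v|\mathbf w_V}z(\mathbf w_V)\big)/x(\mathbf w_V).$$

This differs from the differential at $\varphi(\tau)$ by a non-zero factor for each $\mathbf w_V$, so it is onto as well.

Let $O\subseteq\mathbb C^d$ be the Zariski open set where $\kappa$ is defined and its differential is onto. It contains all positive vectors, and $\kappa:O\to\mathbb A$ is a smooth morphism. Put $\mathcal X^\circ:=\{x\in O:\kappa(x)\in\mathcal T\}$. The map $\mathcal X^\circ\to\mathcal T$ is smooth, hence open. Thus $\mathcal X^\circ$ has codimension $\delta$ and is non-singular above non-singular points of $\mathcal T$.

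The non-empty fibres are irreducible, being open subsets of the linear spaces given by $x(v,\mathbf w_V)=\tau_{v|\mathbf w_V}x(\mathbf w_V)$. Two non-empty open subsets of $\mathcal X^\circ$ have intersecting images, since $\mathcal T$ is irreducible. They then meet a common fibre, and so meet each other. Hence $\mathcal X^\circ$ is irreducible.

Let $\mathcal X$ be its closure. It is a cone defined over $\mathbb Q$, and (1) holds. It contains every $p_\theta$. Letting $\theta$ tend to point masses shows that it contains every coordinate vector, which gives (2).

If $x$ is positive and compatible, then $\varphi(\kappa(x))=p_{\theta'}$ for some $\theta'$ in the closure of $\Theta$. By continuity, $\kappa(x)=\kappa(p_{\theta'})\in\mathcal T$. This gives (3).

Finally, let $\theta$ be regular. Near $\nu(\theta)$, the real points of $\mathcal T$ form a manifold of dimension $\dim\mathcal T$, and $\nu$ is a submersion into it at $\theta$. Every nearby real point of $\mathcal T$ thus equals $\nu(\theta')$ for some $\theta'\in\Theta$. If $\kappa(x)=\nu(\theta')$, then $\varphi(\kappa(x))=p_{\theta'}$, so $x$ is compatible. ∎

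**Lemma 3.** *There is $c>0$ such that, for $x\in\mathbb Z^d$ with $\sigma(x)=n\ge1$,*

$$\Pr(S_n=x)\ll n^{-(d-1)/2}e^{-c|\pi(x)|^2/n}.$$

*For fixed $R$ and large $n$, we also have $\Pr(S_n=x)\gg_Rn^{-(d-1)/2}$ whenever $|\pi(x)|\le R\sqrt n$.*

*Proof.* We may assume $x\ge0$. The Kullback–Leibler divergence $D$ of $x/n$ from $p$ satisfies $nD\asymp|\pi(x)|^2/n$, by Pinsker's inequality and the $\chi^2$ upper bound. If all $x_i\ge np_i/2$, Stirling's formula gives $\Pr(S_n=x)\asymp n^{-(d-1)/2}e^{-nD}$. Otherwise $nD\gg n$, and the bound $\Pr(S_n=x)\le e^{-nD}$ suffices. ∎

In particular, deviations $|\pi(S_n)|\gg n^{1/2+\varepsilon}$ have probability smaller than any power of $n$. We call such probabilities *negligible*.

The next lemma is a multinomial version of Theorem 1.4 of Grebennikov and Kwan (2025).

**Lemma 4.** *Let $\mathcal Y\subseteq\mathbb C^d$ be an irreducible algebraic cone of codimension $r$. Then $\Pr(S_n\in\mathcal Y)\ll n^{-r/2+\varepsilon}$. If $\mathcal Y$ is not linear, then $\Pr(S_n\in\mathcal Y)\ll n^{-r/2-1/4+\varepsilon}$. The constants depend on $\mathcal Y$ only through its degree.*

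*Proof.* We use the theorem of Pila (1995). An irreducible affine variety of dimension $m$ and degree $e$ has $O(B^{m-1+1/e+\varepsilon})$ integer points in a cube of side $B\ge1$. The constant depends only on $e$, $\varepsilon$ and the ambient dimension.

The slice $\mathcal Y\cap\{\sigma=n\}$ is empty or is an affine chart of the projectivisation of $\mathcal Y$. In the latter case it is irreducible, has dimension $d-1-r$, and has the degree of $\mathcal Y$. That degree is at least two if $\mathcal Y$ is not linear. Apply Pila's theorem to a cube of side $n^{1/2+\varepsilon}$ centred at $np$, use Lemma 3, and rename $\varepsilon$. ∎

**Lemma 5.** *Let $d\ge3$, and let $L$ be a rational subspace of codimension two and height $H$.*

1. *For all $N\ge1$, $\ \sum_{N\le n<2N}\Pr(S_n\in L)\ll1/H+N^{-1/2}$.*
2. *Let $N$ be large, $H\le\sqrt N$ and $\operatorname{dist}(p,L)\le N^{-1/2}$. If $x$ is a count vector with $\sigma(x)=N$ and $|\pi(x)|\le2\sqrt N$, then*
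$$\Pr\big(S_n\in L\text{ for some }n\in[2N,3N)\ \big|\ S_N=x\big)\gg\frac1{H+\log N}.$$

*Proof.* (1) For $j\ge1$, put $C_j:=\{x\in L:|\sigma(x)|\le2N,\ |\pi(x)|\le j\sqrt N\}$. This convex body is covered by $O(\sqrt N)$ balls of radius $2j\sqrt N$. Its volume in $L$ is therefore $O(j^dN^{(d-1)/2})$.

Suppose its integer points span $L$. Then their number is $O(\operatorname{vol}(C_j)/H)$, by the inequality of Blichfeldt (1921): a convex body whose lattice points span the space affinely contains at most a dimensional constant times its volume over the covolume.

If they do not span $L$, those with a given value $\sigma=n\ge1$ lie in an affine space of dimension at most $d-4$. There are $O((j\sqrt N)^{d-4})$ of them, and none if $d=3$.

In both cases, $C_j$ has $O\big(j^dN^{(d-1)/2}(1/H+N^{-1/2})\big)$ integer points with $N\le\sigma<2N$. By Lemma 3, each one with $|\pi(x)|\ge(j-1)\sqrt N$ is visited with probability $O(N^{-(d-1)/2}e^{-c(j-1)^2/2})$. Sum over $j$.

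(2) A reduced basis of $L\cap\mathbb Z^d$ has lengths whose product is $O(H)$. Each length is at least one, so its fundamental cell has diameter $O(H)=O(\sqrt N)$. Let $p'$ be the orthogonal projection of $p$ on $L$. The cylinder

$$\{\lambda p'+y:\ 9N/4\le\lambda\le11N/4,\ y\in L,\ y\perp p',\ |y|\le\sqrt N\}$$

has volume $\gg N^{(d-1)/2}$, so it meets $\gg N^{(d-1)/2}/H$ cells.

The base point $z$ of each such cell lies within $O(\sqrt N)$ of some $\lambda p$ with $\lambda$ in the stated range. Hence $\sigma(z)\in[2N,3N)$ and $|\pi(z-x)|\ll\sqrt N$. By Lemma 3, the walk started at $x$ visits $z$ with probability $\gg N^{-(d-1)/2}$. The expected number of visits to $L$ during $[2N,3N)$ is thus $\gg1/H$.

Given that a visit occurs, the strong Markov property and part (1) bound the expected number by

$$\sum_{m=0}^N\Pr(S_m\in L)\ll1+(\log N)/H.$$

Dividing gives the claim. ∎

The following lemma is the core of the argument. It is proved in Appendix B.

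**Lemma 6.** *Under the hypotheses of Theorem 1, for each large $N$ there is a family $\mathcal L_N$ of $O(1)$ rational subspaces of codimension two, on each of which $F$ vanishes, such that*

$$\sum_{N\le n<2N}\Pr\Big(F(S_n)=0,\ S_n\notin\bigcup\mathcal L_N\Big)\ll N^{-\gamma}.$$

**Proof of Theorem 1.** Irreducibility of $F$ forces $d\ge3$. Let $L\in\mathcal L_N$. If $\operatorname{dist}(p,L)>N^{-1/3}$, then $S_n\in L$ with $n\ge N$ implies $|\pi(S_n)|>n^{2/3}$, which has negligible probability. Otherwise $H(L)\ge h(N^{-1/3})$. Lemmas 5(1) and 6 now give (4). If the series in (3) converges, we sum (4) over $N=2^j$ and apply the Borel–Cantelli lemma.

Suppose the series diverges. Put $H_k:=h(2^{-k})$, a finite non-decreasing sequence, and let $L_k$ attain this height. Cauchy condensation gives $\sum_j2^j/H_{2^j}=\infty$, and hence $\sum_j\min(1,2^j/H_{2^j})=\infty$. By condensation again, $\sum_k1/(H_k+k)=\infty$. Put $b_k:=1/(H_k+k)$ if $H_k\le2^k$, and $b_k:=0$ otherwise. The omitted terms are summable, so $\sum_kb_k=\infty$.

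Let $\mathcal F_k$ be generated by the first $4^k$ draws. Let $E_k\in\mathcal F_{k+1}$ be the event that $S_n\in L_k$ for some $n\in[2\cdot4^k,3\cdot4^k)$. Let $A_k$ be the event $|\pi(S_{4^k})|\le2^{k+1}$, which has probability at least $3/4$ by Chebyshev's inequality. For large $k$, Lemma 5(2) gives

$$\Pr(E_k|\mathcal F_k)\gg b_k\mathbf 1_{A_k}.$$

The sum $\sum_kb_k\mathbf 1_{A_k}$ diverges with positive probability. Otherwise it would be at most some constant $C$ on an event $B$ of probability at least $1/2$, and then

$$C\ge\sum_kb_k\Pr(A_k\cap B)\ge\tfrac14\sum_kb_k=\infty.$$

By Lévy's conditional Borel–Cantelli lemma, $F(S_n)=0$ infinitely often with positive probability. This event is invariant under finite permutations of the draws. By the Hewitt–Savage law, its probability is one. ∎

**Proof of Theorem 2.** Outside an event of exponentially small probability, $S_n$ is positive and $S_n/n$ lies in any given neighbourhood of $p$. If $\delta=0$, then $\mathcal X=\mathbb C^d$, and part (1) follows from Lemma 2(4).

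If $\delta\ge1$, parts (2) and (3) of Lemma 2, with Lemma 4, give the bound $O(n^{-\delta/2-1/4+\varepsilon})$. It is summable for $\delta\ge2$, which proves part (3).

Let $\delta=1$ and let $\theta$ be regular. By Lemma 2, $\mathcal X$ is the zero set of a form $F$ satisfying the hypotheses of Theorem 1. Outside the event above, $\mathcal D_n$ is compatible exactly when $F(S_n)=0$.

For $t<\min_ip_i$, a subspace within distance $t$ of $p$ contains positive vectors, and they are Zariski dense in it. By Lemma 2(1), a rational subspace of codimension two at that distance lies in $\mathcal X$ exactly when it is a flat. Thus $h=h_\theta$ for small $t$, and Theorem 1 applies. The bound $O(\log N)$ follows from (4), since $h\ge1$. ∎

**Proof of Corollary 1.** Almost every $\theta$ is regular, so only $\delta=1$ needs an argument. We use the inequality of Brudnyi and Ganzburg (1973). If $f\neq0$ is a real polynomial of degree at most $m$ on a convex body in $\mathbb R^s$, the set where $|f|\le\eta\sup|f|$ has relative volume at most $4s\eta^{1/m}$.

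For $a\in\mathbb Z^d\setminus\{0\}$, the polynomial $\theta\mapsto\langle a,p_\theta\rangle$ has degree at most $m:=|\mathbf U|$. It takes every value $a_i$ on the closure of $\Theta$, so its supremum norm is at least one. The set where

$$|\langle a,p_\theta\rangle|\le|a|^{-m(d+1)}$$

thus has measure $O(|a|^{-d-1})$, which is summable over $a$. The zero sets have measure zero. By Borel–Cantelli, almost every $\theta$ satisfies $|\langle a,p_\theta\rangle|\gg|a|^{-m(d+1)}$ for all $a\ne0$.

A flat $L$ has a non-zero integer normal vector of length at most $H(L)$: take a non-zero row of the antisymmetric matrix of its normalised minors. Hence $\operatorname{dist}(p_\theta,L)\gg H(L)^{-A}$ with $A:=m(d+1)+1$, and so $h_\theta(t)\gg t^{-1/A}$. Sum (4) over $N=2^jn_0$. ∎

**Proof of Proposition 1.** The first maximum in the definition of $\Delta_n$ is at most the log-likelihood of $S_n/n$. The second is at least that of $p$. Hence

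$$\Delta_n\le n\,\mathrm{KL}(S_n/n\,\|\,p)\le\sum_i\frac{(S_{n,i}-np_i)^2}{np_i}.$$

By the central limit theorem, the right-hand side is at most $\varepsilon$ with probability bounded away from zero for large $n$. It is then at most $\varepsilon$ infinitely often with positive probability, and so with probability one by Hewitt–Savage. By the law of the iterated logarithm, it is almost surely $O(\log\log n)$. ∎

**Proof of Theorem 3.** By Lemma 1 and Theorem 2, it suffices to evaluate the series. We first list the flats. Put

$$A_j(x):=\sum_va_j(v)x(v,\mathbf w_j),\qquad n_j(x):=x(\mathbf w_j).$$

These $2r$ linear forms are independent, because different $j$ involve disjoint coordinates and no $a_j$ is constant. On a flat $L$, no $n_j$ vanishes identically, and $\sum_jA_j/n_j=0$ as a rational function.

Group the indices into classes according to proportionality of the restrictions $n_j|_L$. Let there be $s$ classes. In each class $C$, choose one of the forms and call it $n_C$. Write $n_j=\lambda_jn_C$ on $L$ for $j\in C$, and put $B_C:=\sum_{j\in C}A_j/\lambda_j$. Then $\sum_CB_C/n_C=0$ on $L$.

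The $n_C$ are pairwise non-associate primes in the polynomial ring of $L$. Clearing denominators therefore shows that $B_C=\mu_Cn_C$ on $L$, for constants $\mu_C$ with sum zero. These $s$ equations and the $r-s$ proportionality relations are linearly independent on $\mathbb R^d$. So $L$ has codimension at least $r$. For $r\ge3$ there are no flats, and the model is transient.

For $r=2$, the cases $s=1$ and $s=2$ show that every flat is one of

$$L^1_\rho:=\{n_1=\rho n_2,\ A_1=-\rho A_2\},\qquad L^2_\rho:=\{A_1=\rho n_1,\ A_2=-\rho n_2\},$$

with $\rho\in\mathbb Q$. Conversely, each of these is a flat if it contains a positive vector.

A fixed rational change of coordinates alters heights and distances by bounded factors. We may thus take $A_1,A_2,n_1,n_2$ as the first four coordinates. Note that $p$ satisfies the equations of $L^i_{\xi_i}$. For $\rho=m/q$ in lowest terms, we obtain

$$H(L^i_\rho)\asymp m^2+q^2,\qquad\operatorname{dist}(p,L^i_\rho)\asymp\min(1,|\rho-\xi_i|).$$

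Let $Q_\xi(t)$ be the least denominator of a rational within $t$ of $\xi$. The series of Theorem 2 then diverges if and only if, for $\xi=\xi_1$ or $\xi=\xi_2$,

$$\sum_kQ_\xi(2^{-k})^{-2}=\infty.\tag{7}$$

Condition (7) holds for rational $\xi$. It is preserved by rational Möbius maps, which locally change denominators and distances by bounded factors. It remains to show that (7) is equivalent to (6) for irrational $\xi$.

If $q_j\le Q_\xi(t)<q_{j+1}$, the best approximation property of convergents gives $t>1/(2q_{j+1}^2)$. This leaves $O(1+\log q_{j+1})$ values of $k$. So the sum in (7) is $\ll\sum_j(1+\log q_{j+1})/q_j^2$.

In the other direction, the $j$th convergent is within $1/q_{j+1}$ of $\xi$. Hence $Q_\xi(2^{-k})\le q_j$ whenever $q_j<2^k\le q_{j+1}$, and the sum in (7) is at least

$$\sum_j\frac{\log_2q_{j+1}-\log_2q_j-1}{q_j^2}.$$

Since $\sum_j(1+\log q_j)/q_j^2$ converges, the two conditions agree. ∎

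**Proof of Theorem 4.** Constants in this proof are absolute. Let $\tau_j:=P(Y=1|X=j)$, let $\hat\tau_j$ be its empirical value, and let $n_j$ be the count of $X=j$. Except with probability $2ke^{-n/(8k)}$, all $n_j$ lie in $[n/(2k),2n/k]$. Compatibility then means $\hat\tau\in\operatorname{conv}\Gamma$.

*Upper bound.* Choose $k+1$ affinely independent mechanisms. After relabelling $Y$ separately for each value of $X$, they are $0$ and the columns of an invertible 0/1 matrix $A$. By Cramer's rule and Hadamard's inequality, the entries of $A^{-1}$ have modulus at most $k^{k/2}$.

Suppose $|\hat\tau-\tau|_\infty\le\zeta:=2^{-k}k^{-k/2-2}$. Then $\lambda:=A^{-1}(\hat\tau-\tau)$ satisfies $|\lambda|_1\le2^{-k}\le1/|\Gamma|$. Add $\lambda_i$ to the mass of the $i$th column, and subtract $\sum_i\lambda_i$ from the mass of $0$. The result is a PMF on $\Gamma$ with mean $\hat\tau$. By Hoeffding's inequality, for large $k$ the supposition holds with probability at least $1/2$ once $n\ge k^2\zeta^{-2}=k^{(1+o(1))k}$.

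*Lower bound.* By Alon and Vu (1997), there is an invertible $k\times k$ 0/1 matrix $A$ with an entry $|(A^{-1})_{ij}|=\chi=k^{(1/2+o(1))k}$. Let $\Gamma$ consist of $0$ and the columns of $A$. Compatibility implies $(A^{-1}\hat\tau)_i\in[0,1]$. Given the counts of $X$ and the other coordinates of $\hat\tau$, this confines $\hat\tau_j$ to an interval of length $1/\chi$.

Conditionally, $n_j\hat\tau_j$ is binomial, with $1/(k+1)\le\tau_j\le k/(k+1)$. Its atoms have mass $O(\sqrt{k/n_j})$. The probability of compatibility is therefore

$$O\big(\sqrt n/\chi+k/\sqrt n+ke^{-n/(8k)}\big).$$

This is $O(1/k)$ throughout $k^4\le n\le\chi^2/k^2$. ∎

## Appendix B. Integer Points near a Ray

In this appendix we prove Lemma 6. The counts stay in a tube of width about $\sqrt N$ around the ray through $p$. We cut the tube into parallel planes and show that an irreducible section contains very few integer points. Plane sections are a standard device for counting points on varieties (see Browning et al., 2006).

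A plane with fixed directions would typically contain about $N$ integer points of the tube. This only gives the density $N^{-1+\varepsilon}$, which is not enough. We instead choose one direction to be a rational approximation of $p$. The sections become longer by a small power of $N$, and that power is the saving we need.

We use two facts about plane curves. The first is due to Heath-Brown (1997, Theorem 3). The second is an instance of the determinant method of Bombieri and Pila (1989), and we include its proof.

**Lemma 7.** *Let $f\in\mathbb Z[s,t]$ be irreducible over $\mathbb C$, of degree $e$, and let $N$ be large in terms of $e$.*

1. *Suppose $e=2$, the quadratic part of $f$ has non-zero discriminant, and the coefficients are $O(N^2)$. Then $f$ has $O(N^\varepsilon)$ integer zeros with $|s|,|t|\le N$.*
2. *Suppose $e\ge3$ and $0<R\le N$. Let $g$ be holomorphic near the disc $|s|\le R$, with $|g|\le N$ and $f(s,g(s))=0$ there. Then only $O_e(1)$ integers $s$ with $|s|\le RN^{-2/5}$ have $g(s)\in\mathbb Z$.*

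*Proof of (2).* Fix a graded monomial order. Consider the monomials of degree at most $m$ that are not divisible by the leading monomial of $f$. There are $\min(i+1,e)$ of them in degree $i$. Their number is thus $J=em+O_e(1)$, and the sum of their degrees is $E\le em(m+1)/2$. Since $1/e<2/5$, we can fix $m=m(e)$ with $E<\frac25\binom J2$.

Evaluate the monomials at $J$ of the points $(s,g(s))$. The determinant of these values is an integer. As a function of $z=s/R$, a monomial of degree $i$ is bounded by $N^i$ on the unit disc, and so are its Taylor coefficients.

Expand the determinant multilinearly in these Taylor series. Only terms with distinct exponents survive, and distinct exponents sum to at least $\binom J2$. Since $|z|\le N^{-2/5}$ at our points, the determinant is

$$O_e\big(N^{E-\frac25\binom J2}\big).$$

It therefore vanishes for large $N$. Hence some non-zero linear combination of the monomials vanishes at all the points. Its leading monomial shows that it is not a multiple of $f$. By Bézout's theorem there are at most $em$ points. ∎

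**Proof of Lemma 6.** Let $e:=\deg F$ and $K:=\lfloor N^{2\gamma}\rfloor$, so that $K^{d+2}\le N^{1/20}$.

*Step 1: the two directions.* Fix a coordinate vector $b$ with $\partial_bF(p)\ne0$. The implicit function theorem gives $r,r'\in(0,1/2)$ and a holomorphic function $\psi$ on the complex ball $|y-p|<r$, with $|\psi|<r'$. For $y$ in this ball, $\psi(y)$ is the only root of $t\mapsto F(y+tb)$ with $|t|<r'$, and it is simple.

By Dirichlet's theorem, there are $a\in\mathbb Z^d$ and an integer $1\le q\le K^d$ with $|a-qp|_\infty\le1/K$. For large $N$,

$$|a|\le2K^d,\qquad|\pi(a)|\ll1/K.\tag{8}$$

Also $a/q$ lies in the ball above. So the binary form $F(sa+tb)$ is non-zero and has a simple linear factor. As $e\ge2$, the vectors $a$ and $b$ are independent.

For $x\in\mathbb C^d$, put $f_x(s,t):=F(x+sa+tb)$. Its part of top degree is $F(sa+tb)$. Call $x$ *good* if $f_x$ is irreducible over $\mathbb C$, and *bad* otherwise.

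*Step 2: bad points.* Complete $a,b$ to a basis, and write $F=F(s,t,y)$ in the corresponding coordinates, with $y\in\mathbb C^{d-2}$. Whether a point is bad depends only on $y$.

By Gauss's lemma, $F$ is irreducible in $\mathbb C(y)[s,t]$. Over the algebraic closure of $\mathbb C(y)$ it therefore splits into $j$ conjugate irreducible factors. The top-degree part of each factor divides $F(s,t,0)$, so it is proportional to a form with coefficients in $\mathbb C$. Conjugate factors thus have proportional top-degree parts, and $F(s,t,0)$ is a constant times a $j$th power. It has a simple linear factor, so $j=1$.

We now use the theorem of Noether (1922). For each $e$, there are finitely many integer polynomials in the coefficients of a bivariate polynomial of degree at most $e$ with the following property. They all vanish exactly when the polynomial has degree less than $e$ or is reducible over the algebraic closure of its coefficient field.

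Substitute the coefficients of $F(\cdot,\cdot,y)$. Since $j=1$, we obtain a non-zero $G\in\mathbb C[y]$, of degree $O_e(1)$, that vanishes at every bad point. The bad set is invariant under non-zero scalings, so we may replace $G$ by a non-zero homogeneous component. As $G$ does not involve $s$ or $t$, it is not divisible by $F$.

By Bézout's theorem, the bad zeros of $F$ lie in $O(1)$ irreducible cones of codimension two and degree $O(1)$, all contained in $\{F=0\}$. We sum the bounds of Lemma 4 over $N\le n<2N$.

- A nonlinear cone contributes $O(N^{-1/4+\varepsilon})$.
- A linear one whose integer points span a subspace of codimension at least three contributes $O(N^{-1/2+\varepsilon})$.
- In each remaining cone, the integer points span a rational subspace of codimension two. These subspaces form $\mathcal L_N$.

*Step 3: good points in one plane.* Put $\varepsilon:=\gamma/d$ and $B:=\lceil N^{1/2+\varepsilon}\rceil$. Let $\mathcal G$ be the set of good integer zeros $z$ of $F$ with $N\le\sigma(z)<2N$ and $|\pi(z)|\le B$. We claim that, for each $z\in\mathcal G$,

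$$\#\{(s,t)\in\mathbb Z^2:\ f_z(s,t)=0,\ |s|\le2BK,\ |t|\le2B\}\ll N^\varepsilon.\tag{9}$$

If $e=2$, the quadratic part of $f_z$ has two distinct factors by Step 1, and Lemma 7(1) applies.

If $e\ge3$, put $n:=\sigma(z)$ and $R:=N/K^{d+1}$. For complex $s$ with $|s|\le R$, (8) gives

$$|(z+sa)/n-p|\le B/N+2/K<r.$$

So $g(s):=n\,\psi((z+sa)/n)$ is holomorphic near this disc, with $|g|\le N$ and $f_z(s,g(s))=0$. Since $\varepsilon<1/20$, we have $2BK\le RN^{-2/5}$ for large $N$. Every zero counted in (9) has $|t/n|<r'$, and hence $t=g(s)$. Lemma 7(2) proves the claim.

*Step 4: counting good points.* Put

$$\Pi:=\{sa+tb:\ s,t\in\mathbb Z,\ |s|\le BK,\ |t|\le B\}.$$

We count the pairs $(z,x)$ with $z\in\mathcal G$ and $x\in z+\Pi$. There are at least $|\mathcal G|B^2K$ of them.

By (8), every such $x$ is an integer point with $|\sigma(x)|\le3N$ and $|\pi(x)|\ll B$. This leaves $O(NB^{d-1})$ choices for $x$. Two points $z$ paired with the same $x$ differ by $sa+tb$, with $|s|\le2BK$ and $|t|\le2B$. By (9), each $x$ occurs in $O(N^\varepsilon)$ pairs. Therefore

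$$|\mathcal G|\ll N^{1+\varepsilon}B^{d-3}/K.$$

By Lemma 3, the expected number of visits to $\mathcal G$ is

$$\ll N^{-(d-1)/2}|\mathcal G|\ll N^{(d-2)\varepsilon}/K\ll N^{-\gamma}.$$

Points with $|\pi(z)|>B$ contribute a negligible amount. Together with Step 2, this proves the lemma. ∎

## Appendix C. Questions and Answers

> **Q1.** Is it not obvious that an exact equality will fail on random data?

It is unlikely to hold at any one large sample size, but the loop tries all sizes. The equality "heads equals tails" holds infinitely often for a fair coin, and so does the equation of Example 1 for rational parameters. Examples 4 and 5 both have one equation, and they behave differently at rational parameters. A count of dimensions cannot separate them.

> **Q2.** Does it help to add observations in batches?

No. Any schedule, adaptive or not, tests a subsequence of the datasets $\mathcal D_n$. Our upper bounds on the probability of termination hold for all schedules.

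> **Q3.** Does this invalidate the experiments of Zaffalon et al. (2023)?

We make no such claim. Our results concern exact compatibility, which is what the definition of the bounds and the credal network constraints require. A numerical likelihood test has a tolerance, and by Proposition 1 a fixed tolerance on $\Delta_n$ makes the loop terminate. By Corollary 1, when the defect is positive and $\theta$ is drawn from a density, that tolerance cannot be removed.
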